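# How Many Spare Neurons Suffice to Connect Solutions in Deep Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Bréchet and Mondelli bounded the loss along a path between two deep networks by the loss of subnetworks retrained on subsets of their features. For $N$ training samples, their bound gives connectivity at width of order $\sqrt N$, provided that the features are generic and that order $\sqrt N$ neurons of the last hidden layer can be removed. We strengthen this bound for the training loss of ReLU networks: it is enough to remove a *constant* number of neurons per layer (seven, for scalar outputs) and to round the weights. Nothing is assumed about the features. In particular, for networks of width $n$ and depth $L$ with that many spare neurons: *(i)* if the weights have $O(\log N)$ bits and the inputs are polynomially separated, any two networks are connected with an arbitrarily small barrier once $L$ exceeds a constant and $n^2L=\Omega(N)$; and *(ii)* for arbitrary real weights and arbitrary inputs, the same holds once $L$ exceeds a constant and $nL=\Omega(N)$.

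## 1 Introduction

Independently trained networks can usually be joined by a path of low loss [2, 3]. Known explanations of this *mode connectivity* typically ask for a large amount of unused capacity. The sublevel sets of the loss are connected, under conditions on the activation and the later layers, when the first layer has more neurons than there are samples [6, 7]. For narrower networks, Kuditipudi et al. [8] connect solutions that tolerate the removal of half of the neurons in every layer.

Nguyen, Bréchet and Mondelli [1] weakened the latter condition by allowing the upper layers to be retrained after the removal. Combined with results on memorization, their theorem connects networks of width $n=\Omega(\sqrt N)$ whose features are in generic position and whose last hidden layer can lose $\Omega(N/n)$ neurons.

In [1] and [8], the removed neurons must hold a second network that fits the data, which is why so many are needed. We show that the second network can instead run on the neurons and weights that the first one is still using.

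**Main contributions.** Theorem 4.1 bounds the loss along a path between two arbitrary ReLU networks by the cost of deleting $n_L+6$ neurons per layer and rounding the weights, where $n_L$ is the output dimension. Under its size conditions, the bound is never larger than that of [1], and it can be zero when the latter is arbitrarily large (Section 6). For a fixed output dimension, it has the following consequences.

- Corollary 4.2 connects *all* finite-precision networks that have $n_L+6$ spare neurons per layer. At width $\sqrt N$ and constant depth, the number of neurons to be removed drops from order $\sqrt N$ to a constant. At depth $L$, the required width drops from order $\sqrt N$ to order $\sqrt{N/L}$. The genericity assumption disappears.
- Corollary 4.3 treats real weights of bounded spectral norm, for which the barrier is $n^{-\Omega(L)}$.
- Corollary 4.4 shows that, under the distinctness assumption of [1] on the lower layers, $O(\log N)$ spare neurons in total suffice at width $\sqrt N$, for every depth $L=\Omega(\log N)$.

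The theorem of [1] also covers other activations and population losses. Our improvement concerns ReLU networks and the training loss, which is the setting of their $\sqrt N$ result.

**Proof techniques.** The proof has two ingredients. First, three unused neurons per layer let us change the biases of a network *for one training sample at a time*, while keeping every output under control. Second, we write a table of $N$ outputs into an arbitrarily small perturbation of the existing weights. Under the original biases, the perturbation has almost no effect. Under a second set of biases, the same neurons compute an address from the input, read the weights at that address, and discard their leading digits to recover the table entry. Once every sample has been moved to the second set of biases, half of each layer is idle, and a standard argument finishes the path.

## 2 Further Related Work

Connectivity of sublevel sets and the absence of spurious valleys in wide networks are studied in [4, 5, 6, 7]. The single wide layer can be replaced by $N$ neurons spread over the network if these have skip connections to the output [14]. Dropout stability of SGD solutions is proved in the mean-field regime in [9], and linear connectivity of wide networks after alignment is proved in [11]. Recent results on barrier rates [12] and on norm-constrained solutions [13] concern two-layer networks. Şimşek et al. [10] show that one extra neuron per layer connects the permuted copies of a given minimum. We also use a constant number of extra neurons per layer, but our two networks may compute unrelated functions.

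Several tools in our construction come from elsewhere. Digit extraction by ReLU networks goes back to [16] and underlies the memorization results of [17, 18]; see [15] for memorization at width $\sqrt N$. Our addresses are computed by the hash-and-displace method of Tarjan and Yao [23] and Pagh [24]. Hiding data in the low-order bits of weights was proposed as a privacy attack in [19], where the bits are read by an outside party. Computing in memory that is already occupied is the theme of catalytic computation [20]. The expressive power of biases and of low-rank updates is studied in [21, 22]. These works do not address paths of low loss.

## 3 Preliminaries

We keep the notation of [1]. Write $[i,j]=\{i,\dots,j\}$ and $[j]=[1,j]$. Logarithms are in base 2. A network $\theta\in\Omega$ consists of matrices $W_l\in\mathbb R^{n_{l-1}\times n_l}$, $l\in[L]$, and biases $b_l\in\mathbb R^{n_l}$, $l\in[L-1]$. With $\sigma(t)=\max(t,0)$, its features $f_l=f_l(\theta,x)$ are

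$$f_0=x,\qquad f_l=\sigma(W_l^Tf_{l-1}+b_l)\quad(l\in[L-1]),\qquad f_L=W_L^Tf_{L-1}.$$

We are given $N\ge2$ samples $(x_i,y_i)$ with distinct inputs, and

$$\Phi(\theta)=\frac1N\sum_{i=1}^N\Psi(f_L(\theta,x_i),y_i),$$

where $\Psi(\cdot,y):\mathbb R^{n_L}\to[0,\infty)$ is convex, hence continuous. Let $\Delta$ be the ratio of the largest to the smallest distance between two inputs. The *outputs* of $\theta$ are the $N$ vectors $f_L(\theta,x_i)$. All paths are continuous and piecewise linear.

A hidden neuron is *spare* if its outgoing weights vanish. It is *pure zero* if its incoming weights and bias vanish as well. A network is *half-sparse* if at least half of the neurons in each hidden layer are pure zero.

Next we recall the result to be improved. Take subsets $\mathcal I_l\subseteq[n_l]$ with $|\mathcal I_l|\ge n_l/2$ for $l\in[L-1]$, and $\mathcal I_0=[n_0]$. Consider networks $\xi_l$ that receive the coordinates of $f_l(\theta,x)$ indexed by $\mathcal I_l$ and have hidden widths $n_p-|\mathcal I_p|$, $p\in[l+1,L-1]$. Let $Q_l$ be the infimum of their loss, and set

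$$R(\theta)=\max\Big(\Phi(\theta),\ \min_{\mathcal I_1,\dots,\mathcal I_{L-1}}\ \max_{l\in[0,L-1]}Q_l\Big).$$

**Theorem 3.1** ([1, Theorem 4.1]). *For all $\theta_0,\theta_1\in\Omega$ and $\epsilon>0$, some path from $\theta_0$ to $\theta_1$ has loss at most $\max(R(\theta_0),R(\theta_1))+\epsilon$.*

If $\theta$ is half-sparse, then $R(\theta)=\Phi(\theta)$. Indeed, let $\mathcal I_l$ have size $\lceil n_l/2\rceil$ and contain all neurons that are not pure zero, and let $\xi_l$ copy the upper layers of $\theta$.

## 4 Main Result: Statement and Discussion

Let $k=n_L+6$. For an integer $q\ge1$, call a matrix *$q$-bit* if it equals $\delta A$, where $\delta>0$ and $A$ has integer entries of absolute value at most $2^q$. Every real matrix counts as $\infty$-bit. Let $\mathcal S_q$ be the set of networks that have at least $k$ spare neurons in each hidden layer and whose matrices $W_2,\dots,W_{L-1}$ are $q$-bit. Define

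$$P_q(\theta)=\inf_{\hat\theta\in\mathcal S_q}\ \max_{t\in[0,1]}\Phi\big((1-t)\theta+t\hat\theta\big).$$

Thus $P_q(\theta)$ is at most the largest loss seen while fading out any $k$ neurons per layer and rounding the weights. It equals $\Phi(\theta)$ on $\mathcal S_q$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let all hidden widths be at least $n$, where $n\ge4k$, and put $\beta=1+(q+\log N)/\log n$. Assume one of*

$$L\ge C\Big(\frac{n_LN}{n^2}+n_L\beta+\frac{\log\Delta}{\log n}\Big),\tag{D1}$$

$$L\ge C\Big(\frac{n_LN}{n^2}+(n_L+\log N)\,\beta\Big),\tag{D2}$$

$$L\ge C\Big(1+\frac Nn\Big),\tag{D3}$$

*where $q=\infty$ is allowed in (D3). Then, for all $\theta_0,\theta_1\in\Omega$ and $\epsilon>0$, there is a path $\theta(t)$ from $\theta_0$ to $\theta_1$ with*

$$\max_{t\in[0,1]}\Phi(\theta(t))\le\max_{\theta'\in\{\theta_0,\theta_1\}}\min\big(P_q(\theta'),R(\theta')\big)+\epsilon.\tag{1}$$

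The new content is the term $P_q$, which involves no subnetworks and no retraining. The theorem is proved in Section 5, and the corollaries in Appendix A.

**The size conditions.** Suppose that $n_L=O(1)$, $q=O(\log N)$ and $\Delta\le N^{O(1)}$. Then (D1) holds as soon as $L$ exceeds a constant and $n^2L$ exceeds a constant multiple of $N$. To see this, note that if $L\le\sqrt N$ then $n\ge N^{1/4}$, so the last two terms of (D1) are bounded. If $L>\sqrt N$, they are $O(\log L)$.

For $n_0\le n$, order $N$ parameters therefore suffice. This is also the order needed to fit $N$ arbitrary real labels. Condition (D2) removes the dependence on $\Delta$; at width $\sqrt N$ it asks for depth of order $\log N$. Condition (D3) asks for order $N$ neurons in the whole network and needs no rounding.

**Networks of finite precision.** Any fixed number format gives a constant $q$. For example, half-precision floats are multiples of $2^{-24}$ of magnitude below $2^{16}$, so $q=40$.

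**Corollary 4.2.** *Under the assumptions of Theorem 4.1, for every $\lambda>\inf\Phi$, all networks in $\mathcal S_q$ of loss below $\lambda$ lie in one path component of $\{\Phi<\lambda\}$. This component contains points of loss arbitrarily close to $\inf\Phi$.*

In other words, any two $q$-bit networks of sufficient size become connected when $k$ zero neurons are appended to each hidden layer. To get this conclusion for arbitrary networks from dropout stability [8], one doubles the widths.

Nothing needs to be appended if each layer already has $k$ neurons that vanish on the training set, since their outgoing weights can be set to zero at no cost. By comparison, Corollary 4.3 of [1] removes about $8n_LN/n_{L-2}$ neurons from the last hidden layer and needs features in generic position at layer $L-2$.

**Real weights.** Condition (D1) lets $q$ grow in proportion to $L\log n$, which makes the rounding error very small.

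**Corollary 4.3.** *Let all hidden widths equal $n\ge4k$, and let (D1) hold for $q=\lceil\log n\rceil$ with $2C$ in place of $C$. Let $\|x_i\|\le1$ and let $\Psi(\cdot,y)$ be 1-Lipschitz. Suppose that $\theta_0$ and $\theta_1$ have $k$ spare neurons per hidden layer, and that $\|W_l\|_{\rm op},\|b_l\|\le\kappa$ for both, where $\kappa\ge1$. Then, for every $\epsilon>0$, they are joined by a path of loss at most*

$$\max(\Phi(\theta_0),\Phi(\theta_1))+L\big(2\kappa\,n^{-1/(2Cn_L)}\big)^L+\epsilon.$$

**Spare neurons in the top layers only.** If the lower layers satisfy assumption (A3) of [1, Corollary 4.3], restated as (b) below, they need neither spare neurons nor rounding.

**Corollary 4.4.** *Let all hidden widths be at least $n\ge4k$. Let $L'<L$ satisfy (D2) in place of $L$, and put $l_0=L-L'$. Suppose that both $\theta_0$ and $\theta_1$ satisfy:*

*(a) each layer $l\in[l_0+1,L-1]$ has $k$ spare neurons, and $W_l$ is $q$-bit for $l\in[l_0+2,L-1]$;*

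*(b) each layer $l\in[l_0]$ has a neuron whose deletion leaves the $N$ feature vectors of that layer distinct.*

*Then, for every $\epsilon>0$, they are joined by a path of loss at most $\max(\Phi(\theta_0),\Phi(\theta_1))+\epsilon$.*

For $n\ge\sqrt N$, $n_L=O(1)$ and $q=O(\log N)$, one can take $L'=O(\log N)$.

## 5 Proof of Theorem 4.1

We prove three claims and then combine them. The first is known [1, 8], and we include its short proof.

**Claim 5.1.** *Two half-sparse networks $\theta,\theta'$ are joined by a path of loss at most $\max(\Phi(\theta),\Phi(\theta'))$.*

**Proof of Claim 5.1.** A neuron can be relocated to a pure zero position in its layer without changing the outputs. Copy its incoming weights and bias, transfer its outgoing weights linearly, and clear the old position. By such moves, make the neurons used by $\theta$ disjoint from those used by $\theta'$.

Install the hidden weights and biases of $\theta'$ on its own neurons, which are not yet connected to the output. Move $W_L$ linearly to its value in $\theta'$. By convexity, the loss obeys the bound on this segment. Finally, clear the neurons of $\theta$, which no longer reach the output. $\square$

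**Claim 5.2.** *Let $L\ge4$. Suppose that $\theta^-$ and $\theta^+$ differ only in the biases of layers $3,\dots,L-1$, and have three common pure zero neurons in each hidden layer. Then they are joined by a path along which, for every $i$, the output on $x_i$ stays on the segment between $f_L(\theta^-,x_i)$ and $f_L(\theta^+,x_i)$.*

**Proof of Claim 5.2.** Choose a linear function $s$ that is injective on the inputs. After scaling and reordering, the values $s_i=s(x_i)$ satisfy $s_{i+1}\ge s_i+1$.

Start from $\theta^-$. Let the three pure zero neurons of layer 1 compute $\sigma(s(x)-\tau)$, $\sigma(s(x)-\nu)$ and $\sigma(\nu-s(x))$. Let two of those in layer 2 compute

$$\gamma(x)=\sigma\big(1-\sigma(s(x)-\tau)\big),\qquad \pi(x)=\sigma\big(1-|s(x)-\nu|\big),$$

and copy $\gamma$ and $\pi$ through two of those in every higher hidden layer. These auxiliary neurons feed only each other, so installing them leaves the outputs unchanged. Initially $\tau=s_1-1$ and $\nu=s_1$, so $\gamma$ vanishes on all inputs.

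For $l\in[3,L-1]$, add $b_l^+-b_l^-$ to the outgoing weights of the copy of $\gamma$ in layer $l-1$. The outputs again do not change, and the auxiliary neurons are unaffected because their entries of $b_l^\pm$ are zero. From now on, the other neurons of layer $l$ process $x_i$ with the effective bias

$$b_l^-+\gamma(x_i)(b_l^+-b_l^-).$$

For $i=1,\dots,N$, make two moves. First, with the output weight of $\pi$ equal to zero, move $\tau$ to $s_i-1$ and $\nu$ to $s_i$. Throughout this move, $\gamma(x_j)=1$ for $j<i$ and $\gamma(x_j)=0$ for $j\ge i$, so no output changes. At its end, $\pi(x_j)=\mathbf 1[j=i]$.

Second, let $\tau=s_i-1+t$ for $t\in[0,1]$. Then $\gamma(x_i)=t$, and the other values of $\gamma$ are constant. Let $F(t)$ be the output on $x_i$ without the contribution of $\pi$. Since $t$ enters only through biases, $F$ is continuous and piecewise linear, with $F(0)=f_L(\theta^-,x_i)$ and $F(1)=f_L(\theta^+,x_i)$. During this move, give the last copy of $\pi$ the output weight vector

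$$v(t)=(1-t)F(0)+tF(1)-F(t).$$

This vector is piecewise linear in $t$ and vanishes at $t=0$ and $t=1$. The output on $x_i$ is now $(1-t)F(0)+tF(1)$, and the other outputs do not move.

After the last sample, $\gamma=1$ on all inputs. Transfer the vectors $b_l^+-b_l^-$ linearly from the weights of $\gamma$ into the biases, which preserves all pre-activations on the inputs. Clearing the auxiliary neurons then gives $\theta^+$. $\square$

**Claim 5.3.** *Under the assumptions of Theorem 4.1, let $\theta\in\mathcal S_q$, $z_1,\dots,z_N\in\mathbb R^{n_L}$ and $\rho>0$. There is a path from $\theta$ to a half-sparse network with outputs $z_1,\dots,z_N$, along which the output on each $x_i$ stays within distance $\rho$ of the segment between $f_L(\theta,x_i)$ and $z_i$.*

**Proof of Claim 5.3.** Make $k$ spare neurons per hidden layer pure zero. This preserves the outputs, and the resulting network, still called $\theta$, lies in $\mathcal S_q$. In each layer, reserve three of these neurons for Claim 5.2 and call the other $r=n_L+3$ *registers*. All remaining neurons form the *core*.

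Put $w=\lfloor n/8\rfloor$. Since $n\ge4k\ge28$, we have $w\ge\max(3,n/16,n^{1/4})$. Each hidden layer has at least $2w$ core neurons, and

$$2w+r\le n/2.\tag{2}$$

Steps 1–3 build, layer by layer, a network $\theta^+$ with outputs $z_i$. It differs from $\theta$ only in:

- the biases of the registers and the weights into and out of them;
- the biases of the core in layers $3,\dots,L-1$;
- a perturbation of the weights between core neurons, proportional to a small number $\eta>0$.

Step 4 builds the path. All statements about values of neurons refer to the $N$ inputs, and $O(\cdot)$ hides absolute constants.

*Step 1: arithmetic.* We *silence* a core neuron by making its bias so negative that it outputs zero. A register *holds* a quantity if it outputs that quantity plus a constant that makes it positive. The ReLU then acts as the identity, and the biases of the next layer can subtract the constant.

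In layers 1–3, two registers carry affine functions of $x$ of our choice, reading only from the input or from the preceding registers. The core of layer 3 is silenced. From here on, core neurons are silenced and registers are copied unless stated otherwise.

After a layer with silenced core, the pre-activation of any core neuron can be made an arbitrary affine function of the registers. Hence the following instructions are available. Each starts and ends at a layer with silenced core.

- **(I1)**, one layer: apply an affine map to the registers.
- **(I2)**, two layers: evaluate up to $2w$ ReLUs of affine functions of the registers in the core, then add linear combinations of them to the registers.

If $u$ takes finitely many values, then for small $\mu>0$,

$$\mathbf 1[u\ge a]=\big(\sigma(u-a+\mu)-\sigma(u-a)\big)/\mu .$$

So, for $H>0$ and $0\le u<wH$, one instruction (I2) replaces $u$ by

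$$u\bmod H=u-H\sum_{j=1}^{w-1}\mathbf 1[u\ge jH].$$

Using the moduli $w^{m-1}H,\dots,wH,H$ in turn gives a third instruction.

- **(I3)**, $2m$ layers: replace a real number $u$ with $0\le u<w^mH$ by $u\bmod H$.

*Step 2: table lookup.* Let $q<\infty$ and $M\le24N$, and let $g:[0,M-1]\to\mathbb R$ be any table. Suppose that one register holds an integer $p\in[0,M-1]$ and that two others are available. We show how to place $g(p)$ in one of these two, for all small $\eta$, using

$$O(M/n^2+\beta)\tag{3}$$

layers. The register holding $p$ and all further registers are preserved.

Let $T=\lceil M/w^2\rceil$ and extend $g$ arbitrarily to $[0,Tw^2-1]$. By adding a constant, to be subtracted afterwards, assume $g\ge0$. Using (I1) and (I3), replace $p$ by two integers $a\in[0,w-1]$ and $c\in[0,Tw-1]$ with $p=a+wc$. This takes $O(\beta)$ layers. Set the third register to zero.

Now use $T$ blocks of three layers, indexed by $t\in[0,T-1]$. In the first layer of block $t$, let $w$ core neurons compute $\sigma(a-j+1)$ for $j\in[0,w-1]$. In the second layer, choose $w$ core neurons and label them by $m\in[tw,tw+w-1]$.

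In $\theta$, the weights between these two groups are $\delta_tA_{jm}$, where $\delta_t>0$ and the $A_{jm}$ are integers with $|A_{jm}|\le2^q$. Perturb them to $\delta_t(A_{jm}+\eta E_{jm})$, with $E$ chosen below. Through the registers and the bias, add $\delta_tG(2(c-m)+1)$ to the pre-activation of neuron $m$, where $G=2^{q+2}w^2$. In the third layer, add the outputs of these neurons, divided by $\delta_t$, to the third register.

After all blocks, that register holds

$$S=\sum_{m=0}^{Tw-1}\sigma\Big(\sum_{j=0}^{a}(a-j+1)(A_{jm}+\eta E_{jm})+G\big(2(c-m)+1\big)\Big).$$

If $\eta\max|E_{jm}|\le1$, the inner sum has absolute value at most $(2^q+1)w^2<G$. So term $m$ is active exactly when $m\le c$. It follows that $0\le S<2G(Tw)^2$ and

$$S\in\mathbb Z+\eta\sum_{m=0}^{c}\sum_{j=0}^{a}(a-j+1)E_{jm}.$$

Choose $E$ so that

$$\sum_{m=0}^{c}\sum_{j=0}^{a}(a-j+1)E_{jm}=g(a+wc)\qquad\text{for all }a\in[0,w-1],\ c\in[0,Tw-1].$$

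In the equation for $(a,c)$, the unknown $E_{ac}$ has coefficient 1, and every other unknown has $j+m<a+c$. The system is therefore solvable by induction on $a+c$. The solution does not depend on $\eta$.

If also $\eta\max g<1$, then $S\bmod1=\eta g(p)$. By (I3), this is computed in $O(1+\log_w(2G(Tw)^2))=O(\beta)$ layers. One instruction (I1) divides by $\eta$ and restores $p=a+wc$. This proves (3). The number of layers does not depend on $\eta$, and different lookups perturb different matrices.

*Step 3: computing the outputs.* Under (D1) and (D2), we first compute an integer address $p(x)\in[0,24N-1]$ that is injective on the inputs. Both constructions use at most four registers, and their tables do not depend on $\eta$.

*Addresses under (D1).* We use hash-and-displace [23, 24]. Let $M=12N$ and let $d$ be the smallest distance between inputs. Draw $u,v$ independently from $\mathcal N(0,(M/d)^2I)$. Put

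$$h_u(x)=\lfloor u^T(x-x_1)\rfloor\bmod M,$$

and define $h_v$ likewise. For $i\ne j$, the equality $h_u(x_i)=h_u(x_j)$ forces $u^T(x_i-x_j)$ to lie within distance 1 of $M\mathbb Z$. This variable has a unimodal density $\varphi\le1/(\sqrt{2\pi}M)$. Comparing a sum with an integral gives $\sum_{m\in\mathbb Z}\varphi(t+mM)\le1/M+\max\varphi$. Integrating over $|t|\le1$ shows that the collision has probability at most $3/M$.

By the union bound and the inequalities of Markov and Chebyshev, the following properties fail with probability at most $1/32$, $1/4$ and $1/8$, respectively:

1. The pairs $(h_u(x_i),h_v(x_i))$ are distinct.
2. At most $N$ ordered pairs $i\ne j$ have $h_v(x_i)=h_v(x_j)$.
3. All of $|u^T(x_i-x_1)|$ and $|v^T(x_i-x_1)|$ are at most $4\sqrt NM\Delta$.

Fix $u,v$ with all three properties. Group the inputs by their value of $h_v$, and let $m_1\ge m_2\ge\cdots$ be the group sizes. By property 2, $\sum_t m_t^2\le2N$.

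In this order, assign to each group a shift $g(h_v)\in[0,M-1]$ so that its addresses

$$p(x)=h_u(x)+g(h_v(x))$$

avoid those of the earlier groups. This is possible because the number of forbidden shifts for group $t$ is at most

$$m_t\sum_{t'<t}m_{t'}\le\sum_{t'<t}m_{t'}^2\le2N<M.$$

Within a group, the addresses are distinct by property 1.

To compute $p$, let the two initial registers hold $u^T(x-x_1)$ and $v^T(x-x_1)$, made nonnegative by adding $\lceil4\sqrt N\Delta\rceil M$. Reduce them modulo $M$ and subtract their fractional parts, using (I3) and a third register. Then look up $g(h_v)$ and add it to $h_u$. By property 3 and (3), this takes $O(N/n^2+\beta+\log\Delta/\log n)$ layers.

*Addresses under (D2).* We use binary search. Let a register hold an injective linear projection $s(x)$, with values $s_0<\dots<s_{N-1}$. Put $s_j=s_{N-1}+1$ for $j\ge N$, and let $D=\lceil\log N\rceil$. Starting from $p_0=0$, compute

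$$p_{t+1}=2p_t+\mathbf 1\big[s(x)\ge s_{(2p_t+1)2^{D-t-1}}\big],\qquad t\in[0,D-1].$$

By induction, $p_t=\lfloor j/2^{D-t}\rfloor$ when $s(x)=s_j$, so $p=p_D$ is injective. Round $t$ needs one lookup in a table of size $2^t$ and $O(1)$ further layers. The total is $O(N/n^2+\beta\log N)$ layers.

In both cases, $n_L$ further lookups at the address $p(x_i)$ place the coordinates of $z_i$ in $n_L$ registers. They use $n_L+2$ registers and $O(n_LN/n^2+n_L\beta)$ layers.

*Outputs under (D3).* No lookup or perturbation is needed. Let a register hold an injective linear projection $s(x)$. The piecewise linear interpolant of the points $(s(x_i),z_i)$ can be written as a constant plus a combination, with vector coefficients, of $N-1$ functions $\sigma(s-s(x_j))$. We accumulate it in $n_L$ registers using $\lceil(N-1)/(2w)\rceil$ instructions (I2).

In all three cases, the computation ends before layer $L-1$ if $C$ is large enough. Copy the result up to layer $L-1$, where one more register outputs the constant 1. The output weights of these registers subtract the additive constants and produce $z_i$. The core of layer $L-1$ is silenced and contributes nothing. This defines $\theta^+$ for every small $\eta$.

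*Step 4: the path.* Obtain $\theta^-$ from $\theta^+$ by changing the biases in layers $3,\dots,L-1$ only: the core gets its biases from $\theta$, and the registers get the bias $-K$, for a large $K$.

We go from $\theta$ to $\theta^-$ along three segments. The first applies the perturbation to the core weights. This perturbation is $\eta$ times a fixed vector, so we can fix $\eta$ small enough that the outputs stay within $\rho$ of their initial values. The second segment lowers the biases of the registers in layers $3,\dots,L-1$ to $-K$. These registers are still disconnected, so the outputs do not change. The third segment installs the remaining parameters of the registers.

On the third segment, all weights, and the values of the registers in layers 1 and 2, are bounded independently of $K$. Those registers feed only other registers. For large $K$, induction on $l$ therefore shows that the registers of each layer $l\ge3$ output zero and that the core values do not change. Hence the outputs are constant on this segment too.

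Claim 5.2 leads from $\theta^-$ to $\theta^+$. The output on $x_i$ stays between $f_L(\theta^-,x_i)$ and $z_i$, hence within $\rho$ of the required segment.

Finally, set the outgoing weights of the silenced neurons of $\theta^+$ to zero, and then clear their incoming weights and biases. The core of layer 2 fed only the core of layer 3, so it is now spare and can be cleared. The same then holds for the core of layer 1. None of this changes the outputs. At most $2w+r$ neurons per layer remain, so the resulting network is half-sparse by (2). $\square$

**Proof of Theorem 4.1.** By Claim 5.1, it suffices to join each $\theta'\in\{\theta_0,\theta_1\}$ to a half-sparse network by a path of loss at most $\min(P_q(\theta'),R(\theta'))+\epsilon$.

Suppose that the minimum is $P_q(\theta')$. Follow a segment of loss at most $P_q(\theta')+\epsilon/2$ to some $\hat\theta\in\mathcal S_q$. Then apply Claim 5.3 with $z_i=f_L(\hat\theta,x_i)$. The outputs move by at most $\rho$, so for small $\rho$ the loss increases by at most $\epsilon/2$.

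Suppose that the minimum is $R(\theta')$. For the optimal subsets, choose a subnetwork $\xi_0$ of loss at most $R(\theta')+\epsilon/2$. Padding it with pure zero neurons gives a half-sparse network $\theta^*$, and $R(\theta^*)=\Phi(\theta^*)$. Theorem 3.1, applied to $\theta'$ and $\theta^*$ with $\epsilon/2$, gives the required path. $\square$

## 6 An Example Separating the Two Bounds

Take the square loss, $n_L=1$, hidden widths $n$, and input dimension $m=n-7$. Let the inputs be any $N\le n^2$ nonnegative integer vectors with coordinate sum at most $m$, among them $0,e_1,\dots,e_m$ and $2e_1,\dots,me_1$. The label is $\lambda>0$ if the coordinate sum is odd, and $0$ otherwise.

Let $\theta$ use $m$ neurons per hidden layer, the other seven being pure zero. Layers $1,\dots,L-2$ copy the input. Layer $L-1$ computes $\sigma(\mathbf 1^Tx-j)$ for $j\in[0,m-1]$, with output weights $\lambda(1,-2,2,-2,\dots)$. This network fits the labels and lies in $\mathcal S_1$, so $P_1(\theta)=0$. Since $\Delta\le2m$, condition (D1) holds for a fixed depth $L$ independent of $n$.

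Now let $m\ge2\cdot8^{L-1}$. Every choice of subsets gives some $Q_l>0$:

- If $\mathcal I_l$ omits the $j$-th used neuron of a layer $l\le L-2$, then $0$ and $e_j$ have the same retained features but different labels. Hence $Q_l>0$.
- If $\mathcal I_{L-1}$ omits a used neuron, then $Q_{L-1}>0$. Indeed, the $m$ features are linearly independent on $e_1,2e_1,\dots,me_1$, and each has a nonzero coefficient in the labels.
- Otherwise, $\xi_0$ has hidden widths at most 7, so it has at most $8^{L-1}$ linear pieces on the line $\mathbb Re_1$. It is then affine on three consecutive inputs with labels $0,\lambda,0$, which gives $Q_0\ge2\lambda^2/(3N)$.

Thus $R(\theta)>0$. Moreover, $R(\theta)$ is proportional to $\lambda^2$, because the features do not depend on $\lambda$. For $\theta$ and any other interpolating network in $\mathcal S_1$, the bound (1) equals $\epsilon$, whereas the bound of [1] grows without limit with $\lambda$.

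## 7 Concluding Remarks

Nguyen, Bréchet and Mondelli asked whether several hidden layers of width $\Omega(\sqrt N)$ make all sublevel sets connected. Corollary 4.2 gives a positive answer, for strict sublevel sets, for the part of parameter space consisting of finite-precision networks with a constant number of spare neurons per layer. It does so at the smaller width $\Omega(\sqrt{N/L})$. We do not settle the question for networks with no spare neurons, and we do not know whether rounding can be avoided when $nL\ll N$.

The constant $C$ has not been optimized. Our paths have many segments, use large weights, and control only the training loss. It would be interesting to know how many spare neurons are needed when the path must also stay bounded in norm.

## References

[1] Q. Nguyen, P. Bréchet, M. Mondelli. When are solutions connected in deep networks? NeurIPS, 2021.

[2] T. Garipov et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS, 2018.

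[3] F. Draxler et al. Essentially no barriers in neural network energy landscape. ICML, 2018.

[4] C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.

[5] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.

[6] Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.

[7] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576.

[8] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.

[9] A. Shevchenko, M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.

[10] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML, 2021.

[11] D. Ferbach et al. Proving linear mode connectivity of neural networks via optimal transport. arXiv:2310.19103.

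[12] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596.

[13] F. Zhang, S. Kim, E. Zhang, Y. Jiang, M. Pilanci. Optimizer-induced mode connectivity: from AdamW to Muon. arXiv:2605.09991.

[14] Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. ICLR, 2019.

[15] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.

[16] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[17] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[18] X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

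[19] C. Song, T. Ristenpart, V. Shmatikov. Machine learning models that remember too much. CCS, 2017.

[20] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC, 2014.

[21] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957.

[22] Y. Zeng, K. Lee. The expressive power of low-rank adaptation. arXiv:2310.17513.

[23] R. E. Tarjan, A. C. Yao. Storing a sparse table. Communications of the ACM, 1979.

[24] R. Pagh. Hash and displace: efficient evaluation of minimal perfect hash functions. WADS, 1999.

## Appendix A Missing Proofs

### A.1 Proof of Corollary 4.2

On $\mathcal S_q$ we have $P_q=\Phi$, and on half-sparse networks we have $R=\Phi$. By (1) with $\epsilon$ small, all networks of either kind with loss below $\lambda$ lie in one path component of $\{\Phi<\lambda\}$. Claim 5.3, applied to the zero network, shows that half-sparse networks realize every choice of outputs. They therefore attain every value of $\Phi$. $\square$

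### A.2 Proof of Corollary 4.3

Let $q'=\lceil\log n\rceil+\lfloor L\log n/(2Cn_L)\rfloor$. The right-hand side of (D1) is at most $L/2$ for $q=\lceil\log n\rceil$, and passing to $q'$ adds at most $L/2$. So (D1) holds for $q'$. Put $\mu=n2^{-q'}$, so that

$$\mu\le\min\big(1,\,2n^{-L/(2Cn_L)}\big).$$

For $\theta'\in\{\theta_0,\theta_1\}$, round the entries of $W_2,\dots,W_{L-1}$ toward zero to multiples of $\kappa2^{-q'}$. The result lies in $\mathcal S_{q'}$. Along the segment leading to it, each matrix changes by at most $\kappa\mu$ in operator norm, and so has norm at most $2\kappa$.

By induction, $\|f_l(\theta',x_i)\|\le(2\kappa)^l$. The largest change $d_l$ of a feature vector at layer $l$ along the segment thus satisfies $d_0=0$ and

$$d_l\le2\kappa\,d_{l-1}+\kappa\mu(2\kappa)^{l-1}.$$

Hence $d_L\le L(2\kappa)^L\mu/2$. Since $\Psi$ is 1-Lipschitz, $P_{q'}(\theta')\le\Phi(\theta')+d_L$, and (1) gives the claim. $\square$

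### A.3 Proof of Corollary 4.4

Let $\theta'\in\{\theta_0,\theta_1\}$ and $z_i=f_L(\theta',x_i)$. The top $L'$ layers form a network whose inputs $f_{l_0}(\theta',x_i)$ are distinct by (b). Apply Claim 5.3 to this network with small $\rho$. We obtain a path of loss at most $\Phi(\theta')+\epsilon$ to a network $\theta^*$ with the same lower layers and the same outputs, which is half-sparse above layer $l_0$. By Theorem 3.1, it remains to show that $R(\theta^*)=\Phi(\theta')$.

For $l\in[l_0]$, let $\mathcal I_l$ be the set of $n_l-1$ neurons given by (b). For $l>l_0$, let $\mathcal I_l$ have size $\lceil n_l/2\rceil$ and contain all neurons that are not pure zero.

If $l>l_0$, the subnetwork $\xi_l$ can copy the upper layers of $\theta^*$. If $l\in[0,l_0]$, its inputs are distinct, so they have an injective scalar projection. The single available neuron in each of the layers $l+1,\dots,l_0$ passes this projection on. When $l=l_0$, the projection is instead absorbed into the next weight matrix.

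Claim 5.3, applied to the zero network of depth $L'$ on these scalar inputs, gives a half-sparse network with outputs $z_i$. It fits into the remaining layers of $\xi_l$. Thus $Q_l\le\Phi(\theta')$ for every $l$, as required. $\square$
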